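# Near-Optimal Sampling Bounds for Graph Encoding via Regular Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

A large graph can be summarized by sampling $N$ vertices, partitioning the sample, and recording the densities between the $q$ classes. Xu, Ni and Zhu bounded the error of this summary when the sample is a fixed fraction of the graph. We prove that, for every graph, sampling changes the cut distance to all $q$-block models simultaneously by only $O(\sqrt{q/N})$. Consequently, any $\epsilon$-sufficient partition of the sample reconstructs the graph with error $\epsilon+O(\sqrt{q/N})$, whatever the size of the graph. The bound has leading constant one, has no logarithmic factor, and makes no model assumption. For $N\ge q\log q$ we also show that the uniform sampling error can be of order $\sqrt{q/(N\log\log q)}$. Thus the upper bound is optimal within a factor $\sqrt{\log\log q}$, and the Klopp–Verzelen rate for exact block models does not extend to this uniform error.

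## 1 Introduction

Relational data sets are often too large to read in full, so their community structure has to be learned from a sample. A model fitted to a sample may, however, describe accidents of that sample. The question is how large the sample must be before a good fit on it certifies a good fit on the whole graph. Theorem 1 of (Xu, Ni and Zhu, 2020) addresses this for regular partitions. It samples $N$ of the $n$ vertices of $G$, takes an $\epsilon$-regular partition of the sample $G^s$, and compares $G$ with a graph $\tilde G$ generated from the resulting block model. It requires $N\ge\epsilon n$, and the bound reached in its proof contains the term $4(n/N)^2\epsilon$.

Several other results bear on the question. The second sampling lemma (Borgs et al., 2008) gives $\delta_\Box(G,G^s)=O(1/\sqrt{\log N})$, which removes the dependence on $n$ but needs exponentially many vertices. When the population is exactly a $q$-block model, the optimal rate is $\sqrt{q/(N\log q)}$ (Klopp and Verzelen, 2019). Without that assumption, least cut norm fitting is known to be consistent (Borgs et al., 2015), and having a prescribed regular partition is testable (Alon et al., 2009). The densities achievable by partitions can be tested with $\mathrm{poly}(q/\epsilon)$ vertices (Shapira and Stagni, 2024); see (Choi, 2015) for related bounds on bipartite data. Recently, the sampling error of the maximum cut was reduced from $N^{-1/4}$ to the optimal $N^{-1/2}$ (Bender and Krauthgamer, 2026; Bei and Wu, 2026; He, 2026).

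The maximum cut is a single maximization of a fixed objective. In contrast, the distance to a block model is a minimum over overlays of a maximum over cuts, and the model has about $q^2$ parameters chosen after the sample is seen.

In this paper, we prove that for every graph $G$,

$$\mathbb E\sup_{W\in\mathcal W_q}\big|\delta_\Box(G,W)-\delta_\Box(G^s,W)\big|\le C\sqrt{q/N},$$

where $\mathcal W_q$ is the set of all $q$-block models. It follows that $O(\epsilon^{-2})$ sampled vertices per class suffice for $\delta_\Box(G,\tilde G)=O(\epsilon)$. We also show that the right side cannot be reduced by more than a factor of order $\sqrt{\log\log q}$ when $N\ge q\log q$. We do not close this last gap.

Our reduction adapts the minimax matching of (Bender and Krauthgamer, 2026) from cuts to overlays, and it halves the sample repeatedly as in (Bei and Wu, 2026). It leads to a class of minima of $q$ functions. General bounds for such classes lose logarithmic factors (Foster and Rakhlin, 2019; Attias and Kontorovich, 2021), and most of the work in the upper bound goes into avoiding them.

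Section 2 gives the reduction, and Section 3 bounds the Gaussian width of the resulting class. Section 4 proves the sampling theorem and the encoding guarantee. Section 5 proves the lower bound. Throughout, $C$ and $c$ are positive absolute constants that may change between lines, and $\operatorname{avg}$ denotes a uniform average.

## 2 Comparison of Cut Distances via Duality

In this section, we bound the effect of deleting up to half of the vertices by a difference of two averages.

**Definition 1.** *A weighted graph is a triple $(V,p,A)$, where $p$ is a probability vector on a finite set $V$ and $A:V^2\to[0,1]$ is symmetric. Ordinary graphs carry the uniform vector $P_V$. The set $\mathcal W_q$ consists of the weighted graphs with at most $q$ vertices.*

Given $U=(V,p,A)$ and $W=([q],\pi,w)$, put $\Omega=V\times[q]$ and $K((u,a),(v,b))=A(u,v)-w(a,b)$. For measures $\mu,\nu$ on $\Omega$, let

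$$\|K\|_{\mu,\nu}=\max_{f,g:\Omega\to[0,1]}\Big|\sum_{x,y}K(x,y)f(x)g(y)\mu(x)\nu(y)\Big|.$$

The cut distance $\delta_\Box(U,W)$ is the minimum of $\|K\|_{\mu,\mu}$ over couplings $\mu$ of $p$ and $\pi$. This agrees with the graphon definition (Lovász, 2012, Chapter 8). We study the pseudometric

$$\Delta_q(U,U'):=\sup_{W\in\mathcal W_q}|\delta_\Box(U,W)-\delta_\Box(U',W)|\le\delta_\Box(U,U').$$

**Definition 2.** *Let $z=(z_i)$ be a finite family in a Euclidean unit ball. The class $\mathcal F_q(z)$ consists of the functions*

$$F(i)=\min_{a\in[q]}\Big\{\mathbb E_{(\alpha,\beta)\sim\lambda}\big(\langle z_i,\alpha\rangle-\langle w_a,\beta\rangle\big)_+-c_a\Big\}.\tag{1}$$

*Here $w_1,\dots,w_q$ range over the unit ball of $\mathbb R^q$, each $c_a$ ranges over $[0,2]$, and $\lambda$ is any finitely supported distribution on pairs of vectors of norm at most one.*

The class contains $0$, and its members satisfy $|F|\le2$.

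**Lemma 1.** *Let $G$ have adjacency matrix $A$, and let $S\subset T$ be vertex sets with $|S|\ge|T|/2$. For $u\in T$, put $z_u=A(u,\cdot)\in L^2(P_T)$. Then*

$$\Delta_q(G[T],G[S])\le4\sup_{F\in\mathcal F_q(z)}|P_TF-P_SF|.$$

*Proof.* Call the supremum $\eta$. Fix $W=([q],\pi,w)$, let $\Omega=T\times[q]$, and put $w_a=w(a,\cdot)\in L^2(\pi)$. Let $\Phi$ be the convex hull of the functions $(u,a)\mapsto(\langle z_u,\alpha\rangle-\langle w_a,\beta\rangle)_+$ with $\alpha,\beta$ in the unit balls. It is compact, and its members take values in $[0,2]$.

Let $\rho$ couple either $P_S$ or $P_T$ with $\pi$. For $g:\Omega\to[0,1]$ and $s=\pm1$, set

$$\alpha(v)=\frac{s\sum_bg(v,b)\rho(v,b)}{2P_T(v)},\qquad\beta(b)=\frac{s\sum_vg(v,b)\rho(v,b)}{2\pi_b},$$

with $0/0=0$. Both are bounded by one, because $P_S\le2P_T$. Moreover,

$$s\sum_yK((u,a),y)g(y)\rho(y)=2\big(\langle z_u,\alpha\rangle-\langle w_a,\beta\rangle\big).$$

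Maximizing over $f$ takes the positive part. Hence there is a set $\Phi_\rho\subset\Phi$ such that

$$\|K\|_{m,\rho}=2\max_{\phi\in\Phi_\rho}m(\phi)\quad\text{for every measure }m\text{ on }\Omega.\tag{2}$$

Let $(p,p')$ be $(P_S,P_T)$ in either order, and let $\mu$ be an optimal coupling of $p'$ and $\pi$. For $\phi\in\Phi$, linear programming duality gives numbers $c_a$ such that

$$\min_\nu\nu(\phi)=p(F)+\sum_a\pi_ac_a,\qquad F(u)=\min_a\{\phi(u,a)-c_a\},$$

where $\nu$ ranges over couplings of $p$ and $\pi$. Shift the $c_a$ so that their maximum is $2$. Raising the negative ones to $0$ would not change $F$, so $F\in\mathcal F_q(z)$. Since $\mu(\phi)\ge p'(F)+\sum_a\pi_ac_a$, we obtain $\min_\nu\nu(\phi)-\mu(\phi)\le\eta$.

By the minimax theorem, a single $\nu$ satisfies $\nu(\phi)\le\mu(\phi)+\eta$ for all $\phi\in\Phi$. Using (2) twice and the symmetry of $K$,

$$\|K\|_{\nu,\nu}\le\|K\|_{\mu,\nu}+2\eta=\|K\|_{\nu,\mu}+2\eta\le\|K\|_{\mu,\mu}+4\eta.\qquad\square$$

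Thus the model, the overlay and the cut are all absorbed into one class of functions, which depends on $T$ but not on $S$.

## 3 Width Estimation via Chaining

In this section, we fix $z_1,\dots,z_N$ and write $\mathcal F=\mathcal F_q(z)$ and $L=\lceil1+\log q\rceil$. With independent standard Gaussians $g_i$, define

$$\|F\|=\big(\operatorname{avg}_iF(i)^2\big)^{1/2},\qquad\omega(\mathcal A)=N^{-1/2}\,\mathbb E\sup_{F\in\mathcal A}\sum_ig_iF(i).$$

Our goal is $\omega(\mathcal F)\le C\sqrt q$. We use three standard facts; see (Ledoux and Talagrand, 1991) and, for the last, (Dümbgen et al., 2010).

- **Comparison.** If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- **Concentration.** If $Y_1,\dots,Y_k$ are $\sigma$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_jY_j\le\max_j\mathbb EY_j+C\sigma\sqrt{\log k}$.
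- **Nemirovski's inequality.** For independent copies $Z_1,\dots,Z_m$ of a random vector $Z\in\mathbb R^q$,
$$\mathbb E\|\operatorname{avg}_jZ_j-\mathbb EZ\|_\infty^2\le\frac{CL}m\,\mathbb E\|Z\|_\infty^2.\tag{3}$$

We enlarge Euclidean spaces when convenient. Let $\mathcal Z_D$ be the set of points of $D^{-1/2}\mathbb Z^D$ of norm at most $2$.

**Lemma 2.** *Let $D\ge1$ be an integer and let $y_1,\dots,y_m$ have norm at most one.*

(a) *$|\mathcal Z_D|\le e^{3D}$. For every $x$ in the unit ball of $\mathbb R^D$, there is a random $\hat x\in\mathcal Z_D$ with $\mathbb E\langle\hat x-x,y\rangle^2\le|y|^2/D$ for all $y$.*

(b) *Some orthogonal projection $\Pi$ of rank $D$ satisfies $\operatorname{avg}_j\langle x-\Pi x,y_j\rangle^2\le1/D$ for all $|x|\le1$.*

(c) *The set $\{(\langle x,y_j\rangle)_j:|x|\le1\}$ has a $2/\sqrt D$-net of size at most $e^{3D}$ in the root mean square norm.*

*Proof.* The lattice cubes centered in $\mathcal Z_D$ lie in a ball of radius $5/2$. Comparing volumes gives $|\mathcal Z_D|\le(2.5\sqrt{2\pi e})^D\le e^{3D}$. To obtain $\hat x$, round the coordinates of $x$ independently and without bias to adjacent multiples of $D^{-1/2}$. For (b), project onto the top $D$ eigenvectors of $\operatorname{avg}_jy_jy_j^{\mathsf T}$, which has trace at most one. For (c), apply (a) to $\Pi x$. $\square$

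The next three lemmas handle coarse, intermediate and fine scales.

**Lemma 3.** *There is a subspace $\mathcal L\subset\mathbb R^N$ of dimension at most $Cq$ such that every $F\in\mathcal F$ is within $C/\sqrt L$ of $\mathcal L$.*

*Proof.* Take $D=\lceil L/3\rceil$, apply Lemma 2(b) to the $z_i$, and let $\hat z_i$ be the random rounding of $\Pi z_i$. Let $\mathcal L$ be spanned by the functions $i\mapsto\mathbb P(\hat z_i=x)$ for $x\in\mathcal Z_D$. Its dimension is at most $e^{3D}\le Cq$.

Formula (1) has the form $F(i)=f(z_i)$, where $|f(z)-f(z')|\le\mathbb E_\lambda|\langle z-z',\alpha\rangle|$. The function $i\mapsto\mathbb Ef(\hat z_i)$ belongs to $\mathcal L$. By Lemma 2(a) and (b), it is within $2/\sqrt D$ of $F$. $\square$

**Lemma 4.** *For an integer $r\ge1$, put $\eta=1/(r^4\sqrt L)$. Then $\mathcal F$ has a $C\eta$-net in $\mathbb R^N$ whose size has logarithm at most*

$$H(r):=C\big(qLr^6+L^4r^{15}\big).$$

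*Proof.* We apply Maurey's empirical method (Pisier, 1981) twice, the second time to a small correction term. Set

$$D=Lr^6,\qquad m=L^2r^8,\qquad m'=Lr^4,\qquad\tau=r^2\eta.$$

Note that $D^{-1/2}=r\eta$. A minimum over $a$ changes by at most the largest change in its terms, so it suffices to control errors by the norm $\|\max_a|\cdot|\,\|$.

*First sample.* By (3), at a cost $C\sqrt{L/m}=C\eta$, we may replace $\lambda$ by the uniform distribution on $m$ pairs $(\alpha_j,\beta_j)$. Write $h_j(i)=\langle z_i,\alpha_j\rangle$ and $t_j(a)=\langle w_a,\beta_j\rangle$.

*Rounding.* Fix the nets of Lemma 2(c) for the $z_i$, with parameters $D$ and $\eta^{-2}$. Choose $h_j^0$ and $h_j^1$ from them with $\|h_j-h_j^0\|\le2r\eta$ and $\|h_j-h_j^1\|\le2\eta$.

Next apply Lemma 2(b) to the $\beta_j$, and identify the range of $\Pi$ with $\mathbb R^D$. Replace each $\Pi\beta_j$ by a point $\beta_j'$ of a fixed $D^{-1/2}$-net of the unit ball, of size at most $(3\sqrt D)^D$. Then use Lemma 2(a) to replace each $\Pi w_a$ by some $w_a'\in\mathcal Z_D$. Each of these three steps has root mean square error at most $D^{-1/2}$. So $t_j^0(a):=\langle w_a',\beta_j'\rangle$ satisfies

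$$\operatorname{avg}_j\big(t_j(a)-t_j^0(a)\big)^2\le9/D\quad\text{for every }a.$$

Obtain $s_j(a)$ by clipping $t_j(a)-t_j^0(a)$ to $[-\tau,\tau]$ and rounding toward zero to a multiple of $\eta$. Clipping moves a number $x$ by at most $x^2/\tau$. Hence, for every $a$,

$$\operatorname{avg}_j|t_j(a)-t_j^0(a)-s_j(a)|\le9/(D\tau)+\eta=10\eta.$$

At a cost $12\eta$, we may therefore replace $\operatorname{avg}_j(h_j(i)-t_j(a))_+$ by

$$\operatorname{avg}_j\big(h_j^0(i)-t_j^0(a)\big)_++\operatorname{avg}_jZ_j(i,a),$$

where $Z_j(i,a)=(h_j^1(i)-t_j^0(a)-s_j(a))_+-(h_j^0(i)-t_j^0(a))_+$.

*Second sample.* We have $\max_a|Z_j(i,a)|\le|h_j^1(i)-h_j^0(i)|+\tau$, and the right side has norm at most $5\tau$. Apply (3) for each $i$ and average over $i$. This replaces $\operatorname{avg}_jZ_j$ by an average over $m'$ selected indices, at a cost $C\tau\sqrt{L/m'}=C\eta$. Finally, round each $c_a$ to a multiple of $\eta$.

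The resulting function is determined by the following data.

| Data | Logarithm of the number of choices, at most |
|---|---|
| all $h_j^0$ and $\beta_j'$ | $CmD\log(2D)$ |
| all $w_a'$ | $3qD$ |
| the selected indices and their $h_j^1$ | $m'(\log m+3\eta^{-2})$ |
| $s_j(a)$ for the selected indices | $qm'\log(2r^2+1)$ |
| the rounded $c_a$ | $q\log(3/\eta)$ |

The sum is at most $H(r)$. $\square$

**Lemma 5.** *$\mathcal F$ is a union of at most $\exp(Cq^2L)$ classes, each of width $\omega\le4\sqrt q$.*

*Proof.* Form a class by requiring $|w_a-w_a^0|\le q^{-1/2}$ and $|c_a-c_a^0|\le q^{-1/2}$ for all $a$, where $w_a^0$ and $c_a^0$ come from fixed nets. At most $(3\sqrt q)^{q^2+q}$ classes are needed.

Let $g_{ia}$ be independent standard Gaussians. Apply comparison using $|\min_ax_a-\min_ay_a|^2\le\sum_a(x_a-y_a)^2$. Then bound the average over $\lambda$ by a supremum, and remove the positive part by a second comparison. Within one class this gives

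$$\mathbb E\sup_F\sum_ig_iF(i)\le\mathbb E\sup_\alpha\sum_{i,a}g_{ia}\langle z_i,\alpha\rangle+\mathbb E\sup_{w,\beta}\sum_{i,a}g_{ia}\langle w_a,\beta\rangle+\mathbb E\sup_{(c_a)}\sum_{i,a}g_{ia}c_a.$$

The first term is at most $\sqrt{qN}$. The second is at most

$$\mathbb E\Big|\sum_{i,a}g_{ia}w_a^0\Big|+q^{-1/2}\sum_a\mathbb E\Big|\sum_ig_{ia}\Big|\le2\sqrt{qN}.$$

The third is at most $\sqrt{qN}$, since the fixed $c_a^0$ contribute zero in expectation. $\square$

**Proposition 1.** *$\omega(\mathcal F)\le C\sqrt q$.*

*Proof.* Let $Q$ be the orthogonal projection onto $\mathcal L^\perp$. Since $\|F\|\le2$, the components in $\mathcal L$ contribute at most $2\sqrt{\dim\mathcal L}\le C\sqrt q$.

Put $r_k=2^k$ and $\eta_k=1/(r_k^4\sqrt L)$, and let $k_*\ge0$ be the least index with $r_{k_*}^8\ge q$. Let $F_k$ approximate $F$ in the net of Lemma 4 with $r=r_k$. Then

$$QF=QF_0+\sum_{k=1}^{k_*}Q(F_k-F_{k-1})+Q(F-F_{k_*}).$$

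Lemma 3 gives $\|QF_0\|\le C\eta_0$. The $k$-th increment has norm at most $C\eta_k$ and takes at most $e^{2H(r_k)}$ values. So all terms except the last contribute at most

$$C\sum_{k\le k_*}\eta_k\sqrt{H(r_k)}\le C\sum_{k\le k_*}\Big(\frac{\sqrt q}{r_k}+L^{3/2}r_k^{7/2}\Big)\le C\big(\sqrt q+L^{3/2}q^{7/16}\big)\le C\sqrt q.$$

For the last term, split $\mathcal F$ according to the class in Lemma 5 and the value of $F_{k_*}$. On each piece the width is at most $4\sqrt q$, because translations and orthogonal projections do not increase width. By concentration, the total contribution is at most

$$4\sqrt q+C\eta_{k_*}\sqrt{H(r_{k_*})+q^2L}\le C\sqrt q,$$

where we used $\eta_{k_*}\le1/\sqrt{qL}$. $\square$

## 4 An Encoder from a Small Sample

We now combine the two preceding sections. Let $G$ be any graph on $n$ vertices, and let $G^s$ be induced on a uniformly random set $V^s$ of $N\le n$ vertices.

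**Theorem 1.** *For every $q\ge1$,*

$$\mathbb E\sup_{W\in\mathcal W_q}|\delta_\Box(G,W)-\delta_\Box(G^s,W)|\le C\sqrt{q/N}.$$

*Moreover, for $0<\gamma<1$, with probability at least $1-\gamma$ we have, simultaneously for all $q$,*

$$\Delta_q(G,G^s)\le C\sqrt{\frac{q+\log(1/\gamma)}N}.$$

*Proof.* Let $T$ be a vertex set and $S$ a uniformly random $m$-subset of it, with $m\ge|T|/2$. Let $X_1,\dots,X_m$ be independent and uniform on $T$. A convex function of a sum has no larger expectation without replacement than with replacement (Hoeffding, 1963). Lemma 1, this comparison, Gaussian symmetrization and Proposition 1 give

$$\mathbb E\Delta_q(G[T],G[S])\le4\,\mathbb E\sup_F\big|\operatorname{avg}_iF(X_i)-P_TF\big|\le\frac Cm\,\mathbb E\sup_F\sum_ig_iF(X_i)\le C\sqrt{q/m}.$$

Dropping the absolute value costs only a factor two, because the class contains $0$.

Order the vertices of $G$ at random, and let $V_j$ consist of the first $\min\{2^jN,n\}$ of them. Given $V_{j+1}$, the set $V_j$ is a uniform subset of at least half its size. The triangle inequality yields

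$$\mathbb E\Delta_q(G,G^s)\le C\sum_{j\ge0}\sqrt{q/(2^jN)}\le C\sqrt{q/N}.$$

Exchanging one sampled vertex changes $\Delta_q(G,G^s)$ by at most $2/N$. By Azuma's inequality for the vertex exposure martingale, it exceeds its mean by $t$ with probability at most $e^{-Nt^2/8}$. Take $t^2=8(q+\log(1/\gamma))/N$ and sum the resulting probabilities $\gamma e^{-q}$ over $q$. $\square$

We apply this to the procedure of (Xu, Ni and Zhu, 2020):

$$G\xrightarrow{\text{sampling}}G^s\xrightarrow{\text{partition}}W^s\xrightarrow{\text{blow-up}}\tilde G.$$

A partition $\{Q_1,\dots,Q_q\}$ of $V^s$ defines the model $W^s$ with $\pi_a=|Q_a|/N$ and $w_{ab}=e(Q_a,Q_b)/(|Q_a||Q_b|)$, where $e$ counts ordered adjacent pairs. The partition is *$\epsilon$-sufficient* if

$$\Big|e(A,B)-\sum_{a,b}w_{ab}|A\cap Q_a||B\cap Q_b|\Big|\le\epsilon N^2\quad\text{for all }A,B\subset V^s.$$

This implies $\delta_\Box(G^s,W^s)\le\epsilon$. An equitable $\epsilon$-regular partition with $q\ge1/\epsilon$ classes is $O(\epsilon)$-sufficient (Frieze and Kannan, 1999). The decoded graph $\tilde G$ is drawn from the stochastic block model $(n,\pi,w)$.

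**Theorem 2.** *Let the partition of $V^s$, including its number of classes $q$, be chosen by any rule. With probability at least $1-2\gamma$,*

$$\big|\delta_\Box(G,\tilde G)-\delta_\Box(G^s,W^s)\big|\le C\sqrt{\frac{q+\log(1/\gamma)}N}.$$

*On this event, if the partition is $\epsilon$-sufficient, then $\delta_\Box(G,\tilde G)\le\epsilon+C\sqrt{(q+\log(1/\gamma))/N}$.*

*Proof.* Theorem 1 gives the claim with $W^s$ in place of $\tilde G$. Condition on $W^s$. The label frequencies of $\tilde G$ have expected $\ell^1$ distance at most $\sqrt{q/n}$ from $\pi$, and one label affects this distance by at most $2/n$. Changing vertex weights costs at most their $\ell^1$ distance in $\delta_\Box$.

Given the labels, apply Hoeffding's inequality to each of the $4^n$ pairs of vertex sets. With probability $1-\gamma/2$, the edge fluctuations and the diagonal have cut norm at most $C\sqrt{n+\log(2/\gamma)}/n$. Together with the bounded differences inequality for the frequencies, this gives $\delta_\Box(\tilde G,W^s)\le C\sqrt{(q+\log(1/\gamma))/n}$ with probability $1-\gamma$. Since $n\ge N$, the result follows. $\square$

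Theorem 1 also gives an oracle inequality with leading constant one.

**Corollary 1.** *Let $\mathcal M\subset\mathcal W_q$, and suppose $\hat W$ minimizes $\delta_\Box(G^s,\cdot)$ over $\mathcal M$. Then*

$$\mathbb E\,\delta_\Box(G,\hat W)\le\inf_{W\in\mathcal M}\delta_\Box(G,W)+C\sqrt{q/N}.$$

*Proof.* For every $W\in\mathcal M$, we have $\delta_\Box(G,\hat W)\le\delta_\Box(G,W)+2\Delta_q(G,G^s)$. $\square$

In short, once the classes contain $C\epsilon^{-2}$ sampled vertices on average, the sample determines the reconstruction error to within $\epsilon$.

## 5 A Lower Bound via Linear Maps

In this section, we show that Theorem 1 is nearly sharp. We first construct two vertex weightings of one graph that a $q$-block model can tell apart. We then join them by short steps that resemble sampling noise. The incidence structure is a version of the Grassmann geometry used in (Khot, Minzer and Safra, 2017), and the path is modeled on the Maurey–Pisier rotation argument (Pisier, 1986). Here $q$ is large, and $o(1)$ refers to $q\to\infty$.

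The first lemma provides a matrix that forces an overlay to be close to the identity.

**Lemma 6.** *For $d\ge2$ there is a symmetric $2d\times2d$ sign matrix $R$ such that all doubly substochastic matrices $T,T'$ satisfy*

$$\sum_{u,v,a,b}R_{uv}R_{ab}T_{ua}T'_{vb}\le2d\operatorname{tr}T+Cd^{3/2}\sqrt{\log d}.$$

*Proof.* The inequality is affine in each matrix, so it suffices to consider partial permutations $\sigma,\sigma'$. There are at most $(2d+1)^{4d}$ such pairs. For a uniformly random symmetric $R$, the term $R_{uv}R_{\sigma u,\sigma'v}$ has mean zero unless $\sigma u\in\{u,v\}$. So the sum has mean at most $2d\operatorname{tr}T+2d$. Each independent entry occurs in at most four terms. The bounded differences inequality and a union bound finish the proof. $\square$

**Points and lines.** Put $B=2^k-1$ and $\ell=B+2$, where $k$ is maximal subject to $2^{\ell(k-1)}\le\sqrt q$. Let $J=\lfloor q/(50\cdot2^{\ell(k-1)})\rfloor$. For $i\in[J]$ and a linear map $\psi:\mathbb F_2^k\to\mathbb F_2^\ell$, call the set $\{(i,v,\psi v):v\ne0\}$ a *line*. Restricting $v$ to a hyperplane gives a subset called a *point*. Let $X$ be the set of points and $M=|X|=JB2^{\ell(k-1)}$. Then

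$$B\asymp\log q/\log\log q,\qquad M\asymp qB.$$

The following properties are elementary linear algebra.

- Each line contains $B$ points, and each point lies in $2^\ell$ lines.
- Two distinct lines contain at most one common point.
- If a point $x$ is not contained in a line $y$, then $|x\cap y|\le|x|/2$.
- Each triple $(i,v,\cdot)$ belongs to at most a $2^{-\ell}$ fraction of the points, and of the lines.

**Features.** For each $j\in[d]$, attach an independent standard Gaussian to every triple. For a point or line $Z$, let $\xi_j(Z)$ be the sum of its Gaussians divided by $\sqrt{|Z|}$ and clipped to $[-\Lambda,\Lambda]$. Write $|v|_d^2=\operatorname{avg}_jv_j^2$.

Before clipping, a point $x$ and a line $y$ have correlation $1/\sqrt2-o(1)$ if $x\subset y$, and at most $1/(2\sqrt2)$ otherwise. Fix a large constant $\Lambda$, and then take $d=\lceil C\log q\rceil$ with $C$ large. There are at most $q^2$ points and lines. By Hoeffding's inequality, with probability $1-o(1)$ they all satisfy

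$$|\xi(x)-\xi(y)|_d^2\ \begin{cases}\le0.59,&x\subset y,\\\ge1.28,&x\not\subset y,\end{cases}\qquad0.9\le|\xi(Z)|_d^2\le1.01.\tag{4}$$

**The graphs.** Let $\mathcal D=\{p\in\mathbb R^X:p\ge0,\ \operatorname{avg}_xp_x\le6\}$. For $p\in\mathcal D$, the weighted graph $U_p$ has three kinds of vertices:

- the points $x$, with weights $p_x/(12M)$;
- $2d$ *columns* $(j,s)\in[d]\times\{\pm1\}$, each with weight $1/(4d)$;
- a vertex $\circ$ with the remaining weight and with $\xi(\circ)=0$.

Its edge weights are $(1+Y)/2$. Here $Y=R$ between columns, $Y=0$ between non-columns, and $Y(u,(j,s))=\kappa s\xi_j(u)$ for a non-column $u$. The constant $\kappa\le1/\Lambda$ is chosen below. For general $p\in\mathbb R^X$, define $U_p$ using the Euclidean projection of $p$ onto $\mathcal D$. We write $\Delta(p,p')=\Delta_q(U_p,U_{p'})$ and $\|p\|^2=\operatorname{avg}_xp_x^2$.

Finally, let $f$ be the $1$-periodic function equal to $(4-16|\theta|)_+$ on $[-1/2,1/2]$. It is even, is $16$-Lipschitz, and has mean one. Take independent uniform $\theta_x\in\mathbb R/\mathbb Z$, and set $p_x(t)=f(\theta_x+t)$. The vectors $p(0)$ and $p(1/2)$ have disjoint supports.

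**Lemma 7.** *For a small absolute constant $\kappa$ and all large $q$, the features can be fixed so that*

(a) *$\Delta(p,p')\le C\|p-p'\|/\sqrt d$ for all $p,p'\in\mathbb R^X$;*

(b) *$\mathbb E_\theta\,\Delta(p(0),p(1/2))\ge c/\sqrt d$.*

*Proof.* Write $p=p(0)$. Call a line *good* if all its points have $p_x>0$. The expected number of good lines is $4M/B$. Given $p_x>0$, the point $x$ lies in no good line with probability $(1-2^{1-B})^{2^\ell}\le e^{-8}$. By Markov's inequality and the law of large numbers, the following hold with probability at least $0.8-o(1)$:

- there are at most $40M/B\le0.8q$ good lines;
- the points in no good line have $\sum p_x\le0.004M$;
- both $p(0)$ and $p(1/2)$ have average $1+o(1)$.

Assign each point $x$ to a good line $a(x)\supset x$ if there is one, and to $a(x)=\circ$ otherwise, using $\theta$ only. Define $W$ in the same way as $U_p$, with the good lines replacing the points and the weight of $x$ moved to $a(x)$. On the above event, $W\in\mathcal W_q$.

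*Step 1: choice of features.* Put $r(x)=\xi(x)-\xi(a(x))$. It depends only on the Gaussians in $Z(x)$, where $Z(x)=a(x)$ if this is a line and $Z(x)=x$ otherwise. A point or line meets at most a $B2^{-\ell}$ fraction of the points, and of the lines. Two distinct lines are both good with probability at most $2^{1-2B}$, and each line receives at most $B$ points. Hence the expected fraction of pairs $(x,x')$ with $Z(x)\cap Z(x')\ne\emptyset$ is at most $CB2^{-\ell}$.

Given $\theta$, the variables $r_j(x)$ and $r_j(x)r_{j'}(x)$, for $j\ne j'$, are bounded and centered. Since $B2^{-\ell}$ decays faster than any power of $d$, Chebyshev's inequality gives, with probability $1-o(1)$,

$$|\operatorname{avg}_xp_xr_j(x)|\le d^{-2},\qquad|\operatorname{avg}_xp_xr_j(x)r_{j'}(x)|\le d^{-2}\quad\text{for all }j\ne j'.\tag{5}$$

In the same way, $|\operatorname{avg}_x\xi_j(x)\xi_{j'}(x)|\le d^{-2}$ for all $j\ne j'$ with probability $1-o(1)$. Together with (4), this implies

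$$\|\operatorname{avg}_jg_j\xi_j\|^2\le2/d\quad\text{for all }g\in[-1,1]^d.\tag{6}$$

By Fubini's theorem, we can fix features satisfying (4) and (6) for which (5) and the three listed properties hold with $\theta$-probability at least $1/2$.

*Step 2: proof of (a).* Projection onto $\mathcal D$ is a contraction, so consider two vectors $p',p''\in\mathcal D$. Couple the columns and the common weight of each point identically, and couple the rest arbitrarily. The resulting cut norm is at most

$$C\max_{g\in[-1,1]^d}\operatorname{avg}_x|p'_x-p''_x|\,|\operatorname{avg}_jg_j\xi_j(x)|.$$

Now apply the Cauchy–Schwarz inequality and (6).

For (b), we work on the event of Step 1. Let $K$ now denote the difference of the two $Y$-kernels under a coupling, so that the edge weights differ by $K/2$.

*Step 3: $W$ is close to $U_{p(0)}$.* Couple $x$ with $a(x)$, and couple the other vertices identically. Then $K$ is supported on point–column pairs and their transposes, where it equals $\kappa sr_j(x)$. Write a $[0,1]$-valued test function on the points as $1/2$ plus a function bounded by $1/2$. This gives

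$$\|K\|_{\mu,\mu}\le\frac\kappa{48}\max_{g\in[-1,1]^d}\Big(\operatorname{avg}_xp_x|\operatorname{avg}_jg_jr_j(x)|+\big|\operatorname{avg}_{x,j}p_xg_jr_j(x)\big|\Big).$$

By (4), $\operatorname{avg}_xp_x|r(x)|_d^2\le0.6$. The Cauchy–Schwarz inequality and (5) therefore yield

$$2\delta_\Box(U_{p(0)},W)\le\frac{0.78\,\kappa}{48\sqrt d}.\tag{7}$$

*Step 4: $W$ is farther from $U_{p(1/2)}$.* Let $\mu$ be any coupling of these two graphs. Let $\|K\|_*$ be defined like $\|K\|_{\mu,\mu}$ but with $[-1,1]$-valued tests, so that $\|K\|_*\le4\|K\|_{\mu,\mu}$. We claim that

$$\|K\|_*\ge\frac{0.79\,\kappa}{12\sqrt d}.\tag{8}$$

We may assume $\|K\|_*\le\kappa/\sqrt d$. We use Khintchine's inequality for random signs, $\mathbb E|\sum_j\pm v_j|\ge(\sum_jv_j^2/2)^{1/2}$ (Szarek, 1976).

For columns $u,v$ of $U_{p(1/2)}$, let $\bar K_{uv}$ be the integral of $K$ over the fibers of $u$ and $v$. Khintchine's inequality gives $\sum_{u,v}|\bar K_{uv}|\le2\sqrt d\,\|K\|_*\le2\kappa$. The matrix $T_{ua}=4d\,\mu(u,a)$, indexed by columns, is doubly substochastic. Since $|Y|\le\kappa\Lambda$ outside the column–column pairs, Lemma 6 gives

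$$2\kappa\ge\sum_{u,v}R_{uv}\bar K_{uv}\ge\frac14\Big(1-\frac{\operatorname{tr}T}{2d}\Big)-\kappa\Lambda-o(1).$$

Thus all but $C\kappa$ of the column weight is coupled identically.

Let $\lambda_j\in[0,1]$ be the average of the diagonal entries of $T$ at $(j,1)$ and $(j,-1)$. Then $\operatorname{avg}_j(1-\lambda_j)\le C\kappa$. Take random signs $g_j$. Let the test $g$ equal $sg_j$ where $(j,s)$ is coupled with itself, and zero elsewhere. Let $\mathcal R$ be the set of pairs $(u,a)$ in which neither vertex is a column. On $\mathcal R$,

$$\mathbb E_g|Kg(u,a)|=\frac\kappa2\,\mathbb E_g\big|\operatorname{avg}_j\lambda_jg_j(\xi_j(u)-\xi_j(a))\big|\ge\frac\kappa{2\sqrt{2d}}\big(|\xi(u)-\xi(a)|_d-C\sqrt\kappa\big),$$

where $Kg$ denotes integration against $g\,d\mu$.

No point in the support of $p(1/2)$ lies in a good line. So (4) gives, $\mu$-almost everywhere on $\mathcal R$,

$$|\xi(u)-\xi(a)|_d\ge0.565\,(\mathbb 1_{u\ne\circ}+\mathbb 1_{a\ne\circ}).$$

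The points of $U_{p(1/2)}$ and the lines of $W$ have combined weight at least $1.995/12$, of which at most $C\kappa$ lies outside $\mathcal R$.

Let $h$ be the sign of $Kg$ on $\mathcal R$, and zero elsewhere. The supports of $g$ and $h$ are disjoint. Averaging the pairs of tests $(h+g,g+h)$ and $(h-g,g-h)$ shows that $\|K\|_*\ge2\int_{\mathcal R}|Kg|\,d\mu$. Consequently,

$$\|K\|_*\ge\frac\kappa{12\sqrt d}\Big(\frac{0.565\cdot1.995}{\sqrt2}-C\sqrt\kappa\Big).$$

The fraction in parentheses exceeds $0.797$, so (8) holds for small $\kappa$. Hence $2\delta_\Box(U_{p(1/2)},W)\ge0.79\kappa/(48\sqrt d)$. Comparing with (7) proves (b). $\square$

**Theorem 3.** *There are absolute constants $c,q_0>0$ such that, for all $q\ge q_0$ and $N\ge q\log q$, some graph $G$ satisfies*

$$\mathbb E\sup_{W\in\mathcal W_q}|\delta_\Box(G,W)-\delta_\Box(G^s,W)|\ge c\sqrt{\frac q{N\log\log q}}.$$

*Proof.* Let $\mathcal E$ be the supremum of the left side over all graphs with at least $N$ vertices. Put $\tau=\sqrt{12M/N}$, which is $o(1)$ uniformly in $N$. Fix small constants $0<b\le1$ and $0<\eta\le\sqrt b/8$, and let $\zeta\in\mathbb R^X$ be an independent standard Gaussian vector. Operations on vectors are coordinatewise.

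We first show that, uniformly in $m\in[b,5]^X$,

$$\mathbb E\,\Delta(m,\ m+\tau\sqrt m\,\zeta)\le\mathcal E+o(\tau/\sqrt d).\tag{9}$$

Take graphs converging to $U_m$ in cut distance. Their samples converge in law to the $U_m$-random graph $\mathbb G$ on $N$ vertices, so $\mathbb E\Delta_q(U_m,\mathbb G)\le\mathcal E$. As in Theorem 2, $\mathbb G$ has expected distance at most $C/\sqrt N$ from $U_m$ reweighted by the empirical frequencies.

Replace the $N$ draws by a Poisson$(N)$ number of draws. This changes the counts by at most $\sqrt N$ in expected total. The counts $n_x$ of the points become independent Poisson variables with means $m_x/\tau^2$. Put $\hat p_x=\tau^2n_x$. Then $\hat p\in\mathcal D$ except with probability $C/N$. The column frequencies have expected $\ell^1$ error at most $C\sqrt{d/N}$. Therefore

$$\mathbb E\Delta(m,\hat p)\le\mathcal E+C\sqrt{d/N}=\mathcal E+o(\tau/\sqrt d).$$

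The Poisson means tend to infinity uniformly. By the central limit theorem with convergence of second moments, there is a coupling with $\mathbb E\|\hat p-m-\tau\sqrt m\zeta\|=o(\tau)$. Lemma 7(a) now gives (9).

Choose $h\in[\eta\tau/2,\eta\tau]$ with $1/(2h)$ an integer. For $0\le t\le1/(2h)$, define

$$P^t=b+p(th),\qquad Q^t=P^t+\tau\sqrt{P^t}\,\zeta.$$

Lemma 7 and the triangle inequality give

$$\sum_{t<1/(2h)}\mathbb E\Delta(Q^t,Q^{t+1})\ge\frac{c-Cb-o(1)}{\sqrt d}.\tag{10}$$

Fix $t$, and condition on the distances from the numbers $\theta_x+(t+\tfrac12)h$ to $\mathbb Z$. Because $f$ is even,

$$P^t=m-\varepsilon e,\qquad P^{t+1}=m+\varepsilon e,$$

where $m\in[b,5]^X$ and $|e_x|\le8h$ are now fixed, and the $\varepsilon_x$ are independent uniform signs. Up to an error of expected norm $o(\tau)$, the vectors $Q^t$ and $Q^{t+1}$ equal

$$m+\tau\sqrt m\,(\zeta\mp a\varepsilon),\qquad|a_x|\le8\eta/\sqrt{m_x}\le1.$$

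The law of $\zeta_x\pm a_x\varepsilon_x$ has $\chi^2$-divergence $\cosh(a_x^2)-1\le a_x^4$ from the standard Gaussian. Talagrand's inequality bounds the squared quadratic transport distance to the standard Gaussian by twice the relative entropy (Talagrand, 1996), and hence by $2a_x^4$. So each of $Q^t$ and $Q^{t+1}$ can be coupled to a copy of $m+\tau\sqrt m\zeta$ with expected distance at most $(C\eta^2/\sqrt b+o(1))\tau$. Comparing both with $m$ through (9) and Lemma 7(a), we obtain

$$\mathbb E\Delta(Q^t,Q^{t+1})\le2\mathcal E+\big(C\eta^2/\sqrt b+o(1)\big)\tau/\sqrt d.$$

There are at most $1/(\eta\tau)$ steps. Substituting in (10),

$$\frac{2\mathcal E}{\eta\tau}\ge\frac{c-Cb-C\eta/\sqrt b-o(1)}{\sqrt d}.$$

Choose $b$ small, and then $\eta$ small. For large $q$ we conclude that

$$\mathcal E\ge c\,\frac\tau{\sqrt d}\asymp\sqrt{\frac{qB}{N\log q}}\asymp\sqrt{\frac q{N\log\log q}}.\qquad\square$$

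For large $N<q\log q$, apply Theorem 3 with $\lfloor N/\log N\rfloor\le q$ blocks. The worst-case error is then at least $c/\sqrt{\log N\log\log N}$, while the second sampling lemma bounds it by $C/\sqrt{\log N}$. Hence, for all large $q$ and $N$, the worst-case error equals $\min\{\sqrt{q/N},\,1/\sqrt{\log N}\}$ up to a factor $O(\sqrt{\log\log q})$.

## 6 Conclusion

In Sections 2 and 3, we reduced the comparison of cut distances to one class of functions and showed that its Gaussian width is $O(\sqrt q)$.

In Section 4, we deduced that a sample preserves the distance to every $q$-block model up to $O(\sqrt{q/N})$. The regular partition encoder therefore needs only $O(\epsilon^{-2})$ sampled vertices per class, independently of the size of the graph.

In Section 5, we showed that this uniform rate is optimal within a factor $\sqrt{\log\log q}$ for $N\ge q\log q$. Which of the two bounds gives the exact order remains open.

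## References

N. Alon, E. Fischer, I. Newman and A. Shapira (2009). A combinatorial characterization of the testable graph properties: it's all about regularity. *SIAM J. Comput.* **39**.

I. Attias and A. Kontorovich (2021). Fat-shattering dimension of $k$-fold aggregations. *arXiv:2110.04763*.

X. Bei and W. Wu (2026). The optimizer's windfall: bounding hindsight gain under random restrictions. *arXiv:2611.03468*.

I. Bender and R. Krauthgamer (2026). Optimal sample complexity for Max-Cut. *arXiv:2611.03205*.

C. Borgs, J. Chayes, H. Cohn and S. Ganguly (2015). Consistent nonparametric estimation for heavy-tailed sparse graphs. *arXiv:1508.06675*.

C. Borgs, J. Chayes, L. Lovász, V. Sós and K. Vesztergombi (2008). Convergent sequences of dense graphs I. *Adv. Math.* **219**.

D. Choi (2015). Co-clustering of nonsmooth graphons. *arXiv:1507.06352*.

L. Dümbgen, S. van de Geer, M. Veraar and J. Wellner (2010). Nemirovski's inequalities revisited. *Amer. Math. Monthly* **117**.

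D. Foster and A. Rakhlin (2019). $\ell_\infty$ vector contraction for Rademacher complexity. *arXiv:1911.06468*.

A. Frieze and R. Kannan (1999). Quick approximation to matrices and applications. *Combinatorica* **19**.

S. He (2026). Testing MAX-CUT in the adjacency matrix model: tight non-adaptive bounds and a cubic adaptive lower bound. *arXiv:2611.00682*.

W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**.

S. Khot, D. Minzer and M. Safra (2017). On independent sets, 2-to-2 games, and Grassmann graphs. *STOC*.

O. Klopp and N. Verzelen (2019). Optimal graphon estimation in cut distance. *Probab. Theory Related Fields* **174**.

M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

L. Lovász (2012). *Large Networks and Graph Limits*. AMS.

G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.

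G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206**.

A. Shapira and H. Stagni (2024). A tight bound for testing partition properties. *SODA*.

S. Szarek (1976). On the best constants in the Khinchin inequality. *Studia Math.* **58**.

M. Talagrand (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* **6**.

S. Xu, Y. Ni and Q. Zhu (2020). Feature extraction and link prediction via regular partition. Preprint.
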